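\documentclass{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{The central limit theorem for a deformation model with Wasserstein barycenters: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of del Barrio, Lescornel and Loubes on the asymptotic distribution of the minimal Wasserstein variation of warped samples. An exact identity splits the error of the empirical criterion into a sum of i.i.d.\ terms and a nonnegative remainder, and the variance of the binomial law bounds this remainder for all deformations at once. Neither quantile processes nor strong approximations are used, and several of the original assumptions are removed.
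\end{abstract}

\section{Introduction}\label{s:intro}

Samples that measure one phenomenon under different conditions often agree only after each has been transformed by an increasing map. To decide whether a given class of maps accounts for their differences, one can warp the samples so as to bring them as close as possible to their Wasserstein barycenter, in the sense of \cite{AC}, and look at the dispersion that is left. Inference then rests on the limit law of this minimal dispersion. For a compact non parametric class of deformations, that law is the main result, Theorem~3.1, of \cite{BLL}.

The original proof couples the quantile processes with Brownian bridges through the weighted strong approximations of \cite{CH}. It treats the extreme quantiles separately, by extending estimates of \cite{ABCM}, controls a Taylor expansion of the deformations uniformly over the class, and ends with a Skorohod representation. The published version, Theorem~4 in \cite{BGLL}, keeps the same hypotheses and also relies on strong approximation. We know of no other proof, although two later methods cover related statements. The Efron--Stein method of \cite{BL} and \cite{BGL} deals with a fixed pair of laws and centers the empirical cost at its expectation. The bias needs a separate study, see Section~2.2 of \cite{survey}. The duality method of \citet[Theorem~2.6]{HMWM} handles an infimum over a compact family of costs, but for two laws on compact spaces and under a Donsker condition.

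Our proof uses empirical distribution functions instead of quantiles. In these terms the criterion has an exact expansion, \eqref{eq:exact} below, in which the deformations appear only as deterministic weights. The remainder comes from the pairs $s<t$ at which one uniform empirical distribution function, evaluated at $s$, exceeds another one, evaluated at $t$. It vanishes by a variance computation and dominated convergence. The linear term requires only the classical central limit theorem for i.i.d.\ vectors in a Hilbert space.

Several ingredients are borrowed. The expansion is a relative of the covariance formula of \cite{Hoeffding} and of the double integral expression for $W_2^2$ in \citet[Chapter~2]{BoL}. Passing from quantiles to distribution functions is standard for $L$-statistics, see \citet[Chapter~8]{Serfling}. Our linear term is the one given by Kantorovich potentials, as in \cite{BL}, and the empirical process is treated as an i.i.d.\ sum in a Lebesgue space, as in \cite{BGM}. The passage to the infimum is the argument of \cite{Danskin}, used in statistics by \cite{Shapiro} and, in another form, by \cite{BLL}. What we add is the explicit remainder and its uniform bound, which together replace the whole analysis of the quantile process.

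The model is described in Section~\ref{s:model}. Section~\ref{s:nonparam} states the theorem and compares its assumptions with the original ones. The proof is in Section~\ref{s:append}. The parametric and bootstrap results of \cite{BLL} are separate statements, which we do not revisit.

\section{A deformation model and its alignment criterion}\label{s:model}

The data are $J$ independent samples. The $j$-th one, $(X_{i,j})_{1\leqslant i\leqslant n}$, consists of i.i.d.\ copies of a variable $X_j$ with distribution function $F_j$ and values in an interval $I_j=(c_j,d_j)$, possibly unbounded. Let $\G_j$ be a nonempty class of increasing functions on $I_j$, and $\G=\G_1\times\dots\times\G_J$. For $\varphi=(\varphi_1,\dots,\varphi_J)\in\G$, let $\mu_j(\varphi_j)$ be the law of $\varphi_j(X_j)$ and $\mu_{n,j}(\varphi_j)$ the empirical measure of the $\varphi_j(X_{i,j})$. The deformation model asserts that $\mu_1(\varphi_1)=\dots=\mu_J(\varphi_J)$ for some $\varphi\in\G$.

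Departure from this equality is measured by the squared Wasserstein variation and its sample analogue,
$$
U(\varphi)=\inf_\eta\frac1J\sum_{j=1}^J W_2^2(\mu_j(\varphi_j),\eta),\qquad
U_n(\varphi)=\inf_\eta\frac1J\sum_{j=1}^J W_2^2(\mu_{n,j}(\varphi_j),\eta),
$$
where $\eta$ runs over the laws on $\R$ with a second moment. On the line, $W_2$ is the $L^2(0,1)$ distance between quantile functions. Leaving the dependence on $\varphi$ implicit, put
$$
Q_j=F_j^{-1},\qquad q_j=\varphi_j\circ Q_j,\qquad \bar q=\frac1J\sum_{j=1}^J q_j .
$$
Then $q_j$ is the quantile function of $\mu_j(\varphi_j)$, and $\bar q$, also written $F_B^{-1}(\varphi)$, is that of the optimal $\eta$, the barycenter. Consequently
\begin{equation}\label{eq:pairs}
U(\varphi)=\frac1J\sum_{j=1}^J\int_0^1(q_j-\bar q)^2=\frac1{J^2}\sum_{j<k}\int_0^1(q_j-q_k)^2 ,
\end{equation}
and the same formula, with empirical quantile functions, gives $U_n(\varphi)$.

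\section{Limit law in the non parametric model}\label{s:nonparam}

We require three conditions, for each $1\leqslant j\leqslant J$.
\begin{equation}\label{hyp:F}\tag{$\mathcal{B}1$}
F_j \text{ is } C^1 \text{ on } I_j, \text{ with } f_j=F_j'>0 .
\end{equation}
\begin{equation}\label{hyp:mom}\tag{$\mathcal{B}2$}
\E|X_j|^r<\infty \text{ for some } r>4 .
\end{equation}
\begin{equation}\label{hyp:G}\tag{$\mathcal{B}3$}
\G_j\subset C^1(I_j) \text{ is compact for the norm } \|h\|_j=\sup_{I_j}|h'|+\E|h(X_j)| .
\end{equation}
They follow from Assumptions $\mathcal{A}1$ to $\mathcal{A}6$ of \cite{BLL}. Monotonicity of the deformations is part of $\mathcal{A}1$, \ref{hyp:F} is part of $\mathcal{A}2$, and \ref{hyp:mom} is $\mathcal{A}5$. Assumption $\mathcal{A}4$ includes compactness for the larger norm $\sup|h'|+(\E|h(X_j)|^{p_0})^{1/p_0}$, where $p_0\geqslant2$, and so implies \ref{hyp:G}. We do not need the bound on $F_j(1-F_j)f_j'/f_j^2$ in $\mathcal{A}2$, the integrability condition $\mathcal{A}3$ on $f_j\circ F_j^{-1}$, or the envelope condition $\mathcal{A}6$. The next statement therefore contains their Theorem~3.1. Convergence in law is denoted by $\rightharpoonup$.

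\begin{theo}\label{th:main}
Assume \ref{hyp:F} to \ref{hyp:G}, and let $B_1,\dots,B_J$ be independent Brownian bridges. The set $\Gamma$ of minimizers of $U$ on $\G$ is nonempty and compact, the centered Gaussian process
$$
S(\varphi)=\frac2J\sum_{j=1}^J\int_0^1\varphi_j'\circ F_j^{-1}\,\frac{B_j}{f_j\circ F_j^{-1}}\,\big(\varphi_j\circ F_j^{-1}-F_B^{-1}(\varphi)\big)
$$
is almost surely well defined and continuous on $\G$, and
$$
\sqrt n\Big(\inf_{\G}U_n-\inf_{\G}U\Big)\rightharpoonup\inf_{\Gamma}S .
$$
\end{theo}

The limit is normal when $U$ has a single minimizer. The proof, given in the Appendix, also covers unequal sample sizes $n_j$ with $N=n_1+\dots+n_J\to\infty$ and $n_j/N\to\gamma_j^2>0$. One replaces the factor $\sqrt n$ by $\sqrt N$ and the variance bound $2s/n$ by $2s/\min_j n_j$, and applies Theorem~\ref{th:clt} to each sample separately. The conclusion then holds at the rate $\sqrt N$, with $B_j/\gamma_j$ in place of $B_j$.

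\section{Appendix}\label{s:append}

The only limit theorem we quote is the following textbook one, see \citet[Section~1.8]{VW}.

\begin{theo}\label{th:clt}
Let $Y_1,Y_2,\dots$ be i.i.d.\ centered vectors in a separable Hilbert space, with $\E\|Y_1\|^2<\infty$, and let $\beta$ be a centered Gaussian vector with the same covariance. Then $n^{-1/2}\sum_{i=1}^nY_i\rightharpoonup\beta$.
\end{theo}

It follows at once from the central limit theorem in $\R^d$. Indeed, if $P_d$ projects on the first $d$ vectors of an orthonormal basis, then applying $P_d$ to the normalized sum, or to $\beta$, causes a mean square error $\E\|Y_1-P_dY_1\|^2$, which is free of $n$ and tends to $0$ as $d\to\infty$.

Let $G_{n,j}$ be the empirical distribution function of the variables $\xi_{i,j}=F_j(X_{i,j})$, $1\leqslant i\leqslant n$, which are uniform on $(0,1)$. The quantile function of $\mu_{n,j}(\varphi_j)$ is $q_j\circ G_{n,j}^{-1}$. The functions $Q_j$ and $q_j$ are $C^1$, with $dQ_j=dt/f_j(Q_j(t))$ and $dq_j=(\varphi_j'\circ Q_j)\,dQ_j$. On $(0,1)$ we introduce the weight and the measures
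$$
w(t)=\min(t,1-t)^{1/4},\qquad d\lambda_j=w\,dQ_j .
$$
The letter $C$ denotes constants that depend only on $F_1,\dots,F_J$, $r$ and $\G$.

\begin{lem}\label{lem}
Assume \ref{hyp:F} to \ref{hyp:G}.
\begin{enumerate}
\item[i)] The measures $\lambda_j$ are finite. For all $\varphi\in\G$, $0\leqslant\varphi_j'\leqslant C$ and $|q_j|\leqslant C/w$. For each $x\in I_j$, $\varphi_j(x)$ and $\varphi_j'(x)$ are continuous functions of $\varphi$.
\item[ii)] For all $\varphi\in\G$,
\begin{equation}\label{eq:exact}
U_n(\varphi)-U(\varphi)=\frac2J\sum_{j=1}^J\int_0^1\big(t-G_{n,j}(t)\big)(q_j-\bar q)(t)\,dq_j(t)+R_n(\varphi),
\end{equation}
where
$$
R_n(\varphi)=\frac2{J^2}\sum_{j\neq k}\ \iint_{0<s<t<1}\big(G_{n,j}(s)-G_{n,k}(t)\big)_+\,dq_j(s)\,dq_k(t)\geqslant0 .
$$
\item[iii)] $\sqrt n\,\sup_{\G}R_n\to0$ in probability.
\end{enumerate}
\end{lem}

\textsc{Proof of Lemma \ref{lem}.}
i) By Markov's inequality,
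$$
w(F_j(x))^4\leqslant\p(|X_j|\geqslant|x|)\leqslant C(1+|x|)^{-r}.
$$
As $r>4$, the mass $\int_{I_j}w(F_j(x))\,dx$ of $\lambda_j$ is finite, and $1+|Q_j|\leqslant C/w$. Moreover, any $h$ with $\|h\|_j<\infty$ satisfies
$$
|h(x)|\leqslant\E|h(X_j)|+\sup|h'|\;\E|x-X_j|\leqslant C\|h\|_j(1+|x|).
$$
The other claims follow by applying this bound, and $|h'(x)|\leqslant\|h\|_j$, to the elements of the bounded set $\G_j$ and to their differences.

\medskip
ii) Set $D_{j,k}(u,v)=\iint_{u\leqslant s<t<v}dq_j(s)\,dq_k(t)$, which is zero if $u\geqslant v$. For all $u,v,\tau\in(0,1)$,
\begin{align}
&\tfrac12\big(q_j(u)-q_k(v)\big)^2-\tfrac12\big(q_j(\tau)-q_k(\tau)\big)^2\notag\\
&\qquad=\int_\tau^u(q_j-q_k)\,dq_j+\int_\tau^v(q_k-q_j)\,dq_k+D_{j,k}(u,v)+D_{k,j}(v,u).\label{eq:young}
\end{align}
This is a form of Young's inequality with its remainder. To check it, assume by symmetry that $v\geqslant u$. The two sides agree at $v=u$, and both have derivative $(q_k(v)-q_j(u))\,q_k'(v)$ in $v$.

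Now take $u=G_{n,j}^{-1}(\tau)$ and $v=G_{n,k}^{-1}(\tau)$, and integrate over $\tau\in(0,1)$. The conditions $u\leqslant s$ and $t<v$ mean $G_{n,k}(t)<\tau\leqslant G_{n,j}(s)$, so
$$
\int_0^1D_{j,k}(u,v)\,d\tau=\iint_{s<t}\big(G_{n,j}(s)-G_{n,k}(t)\big)_+\,dq_j(s)\,dq_k(t).
$$
Likewise, integrating from $\tau$ to $u$ amounts to integrating over $t\in(0,1)$ against $\ind_{\{\tau\leqslant t\}}-\ind_{\{\tau\leqslant G_{n,j}(t)\}}$, so
$$
\int_0^1\int_\tau^u(q_j-q_k)\,dq_j\,d\tau=\int_0^1\big(t-G_{n,j}(t)\big)(q_j-q_k)(t)\,dq_j(t).
$$
Fubini's theorem applies here because $|t-G_{n,j}(t)|=w(t)^4$ near $0$ and $1$, while $w^4|q_j-q_k|\,dq_j\leqslant C\,d\lambda_j$ by i). The other two terms on the right of \eqref{eq:young} are obtained by exchanging $j$ and $k$. Summing over $j<k$, and using \eqref{eq:pairs} and $\sum_k(q_j-q_k)=J(q_j-\bar q)$, we get \eqref{eq:exact}.

\medskip
iii) Fix $j\neq k$ and $s<t$, and let $\Delta=G_{n,j}(s)-G_{n,k}(t)$. Then $\Delta$ is at most $G_{n,j}(s)-\frac st\,G_{n,k}(t)$, a centered variable. Hence
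$$
\E\big[(\Delta_+)^2\big]\leqslant\operatorname{Var}\Big(G_{n,j}(s)-\frac st\,G_{n,k}(t)\Big)
=\frac{s(1-s)}n+\frac{s^2(1-t)}{nt}\leqslant\frac{2s}n .
$$
Writing $\Delta=(1-G_{n,k}(t))-(1-G_{n,j}(s))$, the same argument gives the bound $2(1-t)/n$. Now $\min(s,1-t)$ is at most $w(s)^4$ and at most $w(t)^4$, hence at most $w(s)^2w(t)^2$. By the Cauchy--Schwarz inequality,
$$
\sqrt n\,\E[\Delta_+]\leqslant\sqrt2\,w(s)\,w(t)\,\p(\Delta>0)^{1/2}.
$$
Since $0\leqslant dq_j\leqslant C\,dQ_j$ for all $\varphi\in\G$, it follows that
$$
\sqrt n\,\E\Big[\sup_{\G}R_n\Big]\leqslant C\sum_{j\neq k}\ \iint_{s<t}\p\big(G_{n,j}(s)>G_{n,k}(t)\big)^{1/2}\,d\lambda_j(s)\,d\lambda_k(t).
$$
For $s<t$ the integrand tends to $0$ by the law of large numbers. It is bounded by $1$ and the measures are finite, so the integrals tend to $0$.
\hfill$\Box$

\bigskip
\textsc{Proof of Theorem \ref{th:main}.}
In the Hilbert space $H=L^2(\lambda_1)\times\dots\times L^2(\lambda_J)$, consider
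$$
Y_i=\Big(\frac{t-\ind_{\{\xi_{i,j}\leqslant t\}}}{w(t)^2}\Big)_{j},\qquad
\beta=\Big(\frac{B_j}{w^2}\Big)_{j},\qquad
g_\varphi=\frac2J\Big(w\,(q_j-\bar q)\,\varphi_j'\circ Q_j\Big)_{j}.
$$
The processes $Y_i$ and $\beta$ are centered and have the same covariance function. As $t(1-t)\leqslant w(t)^4$, we have $\E\|Y_i\|^2=\E\|\beta\|^2\leqslant\sum_j\lambda_j((0,1))<\infty$. Thus $\beta$ is a Gaussian vector of $H$, and Theorem~\ref{th:clt} gives
$$
\beta_n:=n^{-1/2}\sum_{i=1}^nY_i\rightharpoonup\beta .
$$

By i) of Lemma~\ref{lem} and dominated convergence, $U$, $U_n$ and $\varphi\mapsto g_\varphi\in H$ are continuous on the compact set $\G$ (the function $w^{-2}$ is Lebesgue integrable, and the components of $g_\varphi$ are uniformly bounded). Therefore $\Gamma$ is nonempty and compact, $K=\max_{\G}\|g_\varphi\|$ is finite, and $S(\varphi)=\langle g_\varphi,\beta\rangle$ is well defined and continuous. Continuity also makes all our suprema and infima over $\G$ measurable.

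For $b\in H$ define the $K$-Lipschitz functions
$$
\Psi_n(b)=\min_{\varphi\in\G}\Big\{\sqrt n\big(U(\varphi)-\inf_{\G}U\big)+\langle g_\varphi,b\rangle\Big\},\qquad
\Psi(b)=\min_{\varphi\in\Gamma}\,\langle g_\varphi,b\rangle .
$$
Identity \eqref{eq:exact} reads $\sqrt n\,(U_n-U)(\varphi)=\langle g_\varphi,\beta_n\rangle+\sqrt n\,R_n(\varphi)$, whence
$$
0\leqslant\sqrt n\Big(\inf_{\G}U_n-\inf_{\G}U\Big)-\Psi_n(\beta_n)\leqslant\sqrt n\,\sup_{\G}R_n .
$$
By iii) of Lemma~\ref{lem}, it remains to show that $\Psi_n(\beta_n)\rightharpoonup\Psi(\beta)=\inf_\Gamma S$.

For each $b$, the sequence $\Psi_n(b)$ is nondecreasing and at most $\Psi(b)$. Let $\varphi^n$ attain the minimum that defines $\Psi_n(b)$. Then $U(\varphi^n)-\inf_{\G}U\leqslant2K\|b\|/\sqrt n$, so a subsequence of $(\varphi^n)$ converges to some $\varphi\in\Gamma$. Along it,
$$
\Psi_n(b)\geqslant\langle g_{\varphi^n},b\rangle\to\langle g_\varphi,b\rangle\geqslant\Psi(b).
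$$
Hence $\Psi_n\uparrow\Psi$ pointwise. Finally, $\Psi_m(\beta_n)\leqslant\Psi_n(\beta_n)\leqslant\Psi(\beta_n)$ for $n\geqslant m$. Since $\beta_n\rightharpoonup\beta$ and $\Psi_m$, $\Psi$ are continuous, we get, for all $x\in\R$ and all $m$,
\begin{align*}
\p(\Psi(\beta)<x)&\leqslant\liminf_n\p(\Psi_n(\beta_n)\leqslant x)\\
&\leqslant\limsup_n\p(\Psi_n(\beta_n)\leqslant x)\leqslant\p(\Psi_m(\beta)\leqslant x).
\end{align*}
As $m\to\infty$ the last probability decreases to $\p(\Psi(\beta)\leqslant x)$, and the theorem follows.
\hfill$\Box$

\begin{thebibliography}{99}

\bibitem[Agueh and Carlier(2011)]{AC}
Agueh, M. and Carlier, G. (2011). Barycenters in the Wasserstein space. \emph{SIAM J. Math. Anal.} \textbf{43}, 904--924.

\bibitem[\'Alvarez-Esteban et~al.(2008)]{ABCM}
\'Alvarez-Esteban, P.~C., del Barrio, E., Cuesta-Albertos, J.~A. and Matr\'an, C. (2008). Trimmed comparison of distributions. \emph{J. Amer. Statist. Assoc.} \textbf{103}, 697--704.

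\bibitem[Bobkov and Ledoux(2019)]{BoL}
Bobkov, S. and Ledoux, M. (2019). One-dimensional empirical measures, order statistics, and Kantorovich transport distances. \emph{Mem. Amer. Math. Soc.} \textbf{261}, no.~1259.

\bibitem[Cs\"org\H{o} and Horv\'ath(1993)]{CH}
Cs\"org\H{o}, M. and Horv\'ath, L. (1993). \emph{Weighted Approximations in Probability and Statistics}. Wiley.

\bibitem[Danskin(1967)]{Danskin}
Danskin, J.~M. (1967). \emph{The Theory of Max-Min and its Application to Weapons Allocation Problems}. Springer.

\bibitem[del Barrio, Gin\'e and Matr\'an(1999)]{BGM}
del Barrio, E., Gin\'e, E. and Matr\'an, C. (1999). Central limit theorems for the Wasserstein distance between the empirical and the true distributions. \emph{Ann. Probab.} \textbf{27}, 1009--1071.

\bibitem[del Barrio et~al.(2025)]{survey}
del Barrio, E., Gonz\'alez-Sanz, A., Loubes, J.-M. and Rodr\'iguez-V\'itores, D. (2025). Distributional limit theory for optimal transport. arXiv:2505.19104.

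\bibitem[del Barrio, Gordaliza, Lescornel and Loubes(2019)]{BGLL}
del Barrio, E., Gordaliza, P., Lescornel, H. and Loubes, J.-M. (2019). Central limit theorem and bootstrap procedure for Wasserstein's variations with an application to structural relationships between distributions. \emph{J. Multivariate Anal.} \textbf{169}, 341--362. arXiv:1611.04323.

\bibitem[del Barrio, Gordaliza and Loubes(2018)]{BGL}
del Barrio, E., Gordaliza, P. and Loubes, J.-M. (2018). A central limit theorem for $L_p$ transportation cost with applications to fairness assessment in machine learning. arXiv:1807.06796.

\bibitem[del Barrio, Lescornel and Loubes(2015)]{BLL}
del Barrio, E., Lescornel, H. and Loubes, J.-M. (2015). A statistical analysis of a deformation model with Wasserstein barycenters: estimation procedure and goodness of fit test. arXiv:1508.06465.

\bibitem[del Barrio and Loubes(2019)]{BL}
del Barrio, E. and Loubes, J.-M. (2019). Central limit theorems for empirical transportation cost in general dimension. \emph{Ann. Probab.} \textbf{47}, 926--951.

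\bibitem[Hoeffding(1940)]{Hoeffding}
Hoeffding, W. (1940). Ma{\ss}stabinvariante Korrelationstheorie. \emph{Schriften Math. Inst. Univ. Berlin} \textbf{5}, 181--233.

\bibitem[Hundrieser et~al.(2023)]{HMWM}
Hundrieser, S., Mordant, G., Weitkamp, C.~A. and Munk, A. (2023). Empirical optimal transport under estimated costs: distributional limits and statistical applications. arXiv:2301.01287.

\bibitem[Serfling(1980)]{Serfling}
Serfling, R.~J. (1980). \emph{Approximation Theorems of Mathematical Statistics}. Wiley.

\bibitem[Shapiro(1991)]{Shapiro}
Shapiro, A. (1991). Asymptotic analysis of stochastic programs. \emph{Ann. Oper. Res.} \textbf{30}, 169--186.

\bibitem[van der Vaart and Wellner(1996)]{VW}
van der Vaart, A.~W. and Wellner, J.~A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

\end{thebibliography}

\end{document}
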